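\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\ind}{\mathbb I}
\newcommand{\hT}{\widehat\Theta}
\newcommand{\hU}{\widehat U}
\newcommand{\hV}{\widehat V}
\newcommand{\hM}{\widehat M}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cT}{\mathcal T}

\title{Learning from Decisive Users:\\ A Ranking of $k$ Items Is Worth up to $k^2$ Comparisons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A user who ranks $k$ items settles $\binom k2$ pairwise comparisons. The theory of the low-rank multinomial logit (MNL) model values this ranking at only about $k$ independent comparisons. We show that this is a consequence of assuming bounded utilities, and we find the exchange rate in general. If at most a fraction $\rho$ of the items are nearly tied for any user, a ranking is worth $k\min\{k,1/\rho\}$ random comparisons. Maximum likelihood attains this rate for every low-rank preference matrix, with no bound on its entries, once a vanishing fraction of the entries is set aside. Both the rate and the fraction set aside are minimax optimal up to logarithmic factors. For regular matrices with a known distribution of utilities, such as those with random spherical factors, we attain the same rate in polynomial time and set nothing aside. The algorithm uses its own predicted ranking as a control variate. For square matrices of fixed rank, its entrywise error improves from about $k^{-1/2}$ to about $k^{-2}$ as the noise vanishes, and a lower bound matches it up to logarithmic factors at every noise level.
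\end{abstract}

\section{Introduction}

Suppose that each of $d_1$ users ranks $k$ random items out of $d_2$, and that we want to predict how the users would compare items they have not seen. A ranking is harder to collect than a comparison, so the designer of a survey needs to know how many comparisons it replaces.

Negahban, Oh, Thekumparampil and Xu \cite{NOTX} study this question in the low-rank MNL model. They find that a $k$-wise ranking reduces the required sample size by a factor of $k$, and they prove this optimal when the dynamic range of the utilities is a constant. Their upper bound grows exponentially with that range, and they leave the true dependence open.

A constant range means that every comparison is uncertain, even one between a user's best and worst items. It excludes users who know what they like and hesitate only between close alternatives. For such users the factor $k$ is wrong. Suppose that utilities are spread evenly over a range $\alpha$ times the noise level. There are three regimes.
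\begin{itemize}
\item {\em Noisy users, $\alpha=O(1)$.} Each item is nearly tied with a constant fraction of the list. The comparisons involving one item share its noise, and the ranking is worth $k$ comparisons.
\item {\em Intermediate users, $1\ll\alpha\ll k$.} Only one random comparison in $\alpha$ is close enough to be informative. A ranking still finds a close neighbor for almost every item, so it is worth $k\alpha$ comparisons.
\item {\em Decisive users, $\alpha\ge k$.} The informative pairs in a list are so rare that they seldom overlap. They act as independent tests, and the ranking is worth $k^2$ comparisons.
\end{itemize}

\bigskip\noindent{\bf Contribution.}
Section~\ref{sec:general} proves this law for all low-rank matrices. The role of $1/\alpha$ is played by the \emph{tie rate} $\rho$, and no boundedness, incoherence or margin is assumed. The main step bounds the information in a ranking below by a maximum-weight matching among its items. Linear programming duality then splits the errors of any plausible estimate into a few misplaced items and a much smaller set of other errors. A lower bound shows that both parts have the right size.

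Section~\ref{sec:efficient} shows that the gain is available in polynomial time for regular matrices, with an entrywise guarantee. On this class the exponential dependence on the range disappears, and the same algorithm works all the way to noiseless rankings.

\bigskip\noindent{\bf Notations.}
Throughout, $2\le k\le d_2$, the rank is at most $r\le\min\{d_1,d_2\}$, and
\[
d=d_1+d_2,\qquad n=kd_1,\qquad \eta=\frac{rd}{n},\qquad \Lambda=\log(kd_1d_2).
\]
``With high probability'' means with probability at least $1-e^{-3\Lambda}$. The positive constants $c,C$ may change from line to line. For a vector or matrix, $\|X\|$ is the root mean square of its entries, $\langle\cdot,\cdot\rangle$ is the corresponding inner product, and $\|X\|_\infty$ is the largest absolute entry. For an $a\times b$ matrix, $\|X\|_{\rm op}$ is the spectral norm divided by $\sqrt{ab}$. We write $|\cdot|$ for the ordinary Euclidean and spectral norms, $\circ$ for the entrywise product, and $\psi(x)=1/(1+e^{-x})$.

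\subsection{Related Work}

{\bf Low-rank MNL models.}
Nuclear norm estimators were analyzed in \cite{LN,OTX,NOTX}. For rankings, \cite{NOTX} bounds the root mean squared error by $e^{6\alpha}\sqrt\eta$ up to logarithmic factors, where $\alpha$ is the dynamic range. From $N$ comparisons, \cite{Park} obtains excess risk of order $\alpha\sqrt{rd/N}\log d$. Entrywise bounds from comparisons appear in \cite{FKZ,LSS}, for bounded utilities. For rankings under unknown monotone transformations, \cite{GKG} bounds a surrogate risk at a square-root rate. None of these bounds improves faster than $k^{-1/2}$ in the utilities, or $k^{-1}$ in squared prediction error.

\bigskip\noindent{\bf A single preference vector.}
For the Plackett--Luce model with bounded utilities, the factor $k$ goes back to \cite{HOX}. That paper also breaks a ranking into disjoint, hence independent, pairs. We use this device with the pairs chosen separately for each competing hypothesis. Unbounded weights are treated in \cite{CGK}, for one user and chosen queries.

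\bigskip\noindent{\bf Quantization.}
The closest precedent for the exponent two is \cite{NGV}. There a single vector is encoded by sorting $k$ \emph{known} linear measurements, and the mean squared error is observed in simulations to decay as $k^{-4}$. In our problem both factors are unknown and the sorting may be noisy. Refining an estimate from coarse measurements of its own residual appears in \cite{BFNPW}.

\bigskip\noindent{\bf Tools.}
We count sign patterns of low-rank matrices as in \cite{SAJ}, and control likelihood ratios by their square roots as in \cite{Zhang}. The linear step of our algorithm is a weighted Gauss--Newton step for matrix completion, as in \cite{ZN}.

\section{Model and Error Measure}

\subsection{MNL Model for Rankings}

We use the sampling model of \cite{NOTX}. The preference matrix $\Theta^*\in\R^{d_1\times d_2}$ has rank at most $r$. Each user has $k$ \emph{slots}, and each slot receives an independent uniform item. If a slot of user $i$ holds item $j$, its perceived utility is $\Theta^*_{ij}+\xi$, with an independent standard Gumbel variable $\xi$ for each slot. We observe the items and each user's ranking of her slots by perceived utility.

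Equivalently, the user repeatedly removes a remaining slot with probability proportional to $e^{\Theta^*_{ij}}$. Restricting a ranking to disjoint sets of slots gives independent rankings from the same model. Item $j$ beats item $j'$ with probability $\psi(\Theta^*_{ij}-\Theta^*_{ij'})$. We write $P_\Theta$ for the likelihood of all the rankings given the items.

\subsection{Tie Rate and Trimmed Error}

The \emph{tie rate} of $\Theta^*$ is
\[
\rho=\max_{i\in[d_1]}\ \max_{t\in\R}\ \frac1{d_2}\#\{j:\ t\le\Theta^*_{ij}\le t+1\}.
\]
A bounded dynamic range forces $\rho\ge c$. Utilities spread evenly over a range $\alpha\le d_2$ give $\rho\asymp1/\alpha$.

Large utilities need not be estimable, so we measure the error in the predicted comparisons. The squared Hellinger distance between comparisons with utility gaps $x$ and $x'$ is
\[
h(x,x')=1-\sqrt{\psi(x)\psi(x')}-\sqrt{\psi(-x)\psi(-x')}.
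\]
Its square root is a metric, and it satisfies the standard inequalities
\begin{equation}\label{eq:h}
\tfrac12(\psi(x)-\psi(x'))^2\le h(x,x')\le
\min\Big\{|\psi(x)-\psi(x')|,\ \tfrac18(x-x')^2\max_{[x,x']}\psi'\Big\}.
\end{equation}
Without noise, $h$ is the indicator that the pair is misordered. The \emph{$\varepsilon$-trimmed error} is
\[
\cE_\varepsilon(\hT,\Theta^*)=\min_{S_1,\dots,S_{d_1}}\ \frac1{d_1d_2^2}\sum_i\sum_{j,j'\notin S_i}
h\big(\Theta^*_{ij}-\Theta^*_{ij'},\,\hT_{ij}-\hT_{ij'}\big),
\]
where the sets $S_i\subseteq[d_2]$ have total size at most $\varepsilon d_1d_2$. These sets may depend on $\Theta^*$, and the estimator does not identify them. Some trimming is needed, because a worst-case matrix can have a fraction of order $\eta$ of its entries about which the data say nothing.

\section{Learning the MNL Model with Unbounded Utilities}\label{sec:general}

The supremum of the likelihood need not be attained, so we consider any approximate maximizer:
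\begin{equation}\label{eq:mle}
{\rm rank}(\hT)\le r,\qquad P_{\hT}\ \ge\ e^{-1}\sup_{{\rm rank}(\Theta)\le r}P_\Theta .
\end{equation}
We do not know how to compute this estimator efficiently in general.

\subsection{Performance Guarantee}

\begin{theorem}\label{thm:ub}
Let $\Theta^*$ be any matrix of rank at most $r$, with tie rate $\rho$. With high probability, every $\hT$ of rank at most $r$ with $P_{\hT}\ge P_{\Theta^*}/e$, and in particular every solution of \eqref{eq:mle}, satisfies
\[
\cE_{C\eta\Lambda}(\hT,\Theta^*)\ \le\ C\Lambda^2\,\frac{r(d_1+d_2)}{k\,d_1}\Big(\rho+\frac1k\Big),
\]
where $C$ is a universal constant.
\end{theorem}

The proof is in Appendix~\ref{app:ub}. The estimator does not use $\rho$. The smallest error occurs in the noiseless limit.

\begin{corollary}[{\bf Noiseless rankings}]\label{cor:noiseless}
Suppose that each row of $\Theta^*$ has distinct entries and that each user sorts her items exactly. With high probability, the following holds for every matrix of rank at most $r$ that has distinct entries in each row and reproduces the observed rankings. After a fraction $C\eta\Lambda$ of the entries is removed, it misorders at most a fraction $C\Lambda^2\eta/k$ of the triples $(i,j,j')$.
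\end{corollary}

\begin{proof}
There are finitely many ways to order the rows. Fix one matrix for each ordering realizable in rank $r$, multiply these matrices and $\Theta^*$ by $t$, and let $t\to\infty$ in Theorem~\ref{thm:ub}. The tie rate becomes $1/d_2\le1/k$. The law of the data converges to the noiseless law, with copies of an item in random order. The likelihood ratio of each consistent matrix tends to one, and $h$ tends to the indicator of misordering.
\end{proof}

For $d_1=d_2$ the error is $r/k^2$ up to logarithmic factors, although a ranking carries only about $k\log k$ bits.

\subsection{Information-theoretic Lower Bound}

\begin{theorem}\label{thm:lb}
Suppose $2\le r\le\min\{d_1,d_2\}/4$, $\eta\le1$ and $2/d_2\le\rho\le1$. Let $\Omega_\rho$ be the set of matrices with rank at most $r$ and tie rate at most $\rho$. For a universal $c>0$, every estimator satisfies the following.
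\begin{enumerate}
\item[(a)] From $k$-wise rankings, $\sup_{\Omega_\rho}\E\,\cE_c\ge c\,\eta\,(\rho+1/k)$.
\item[(b)] From $N\ge rd$ independent comparisons, each with a uniform user and two uniform items, $\sup_{\Omega_\rho}\E\,\cE_c\ge c\,rd/N$.
\item[(c)] From $k$-wise rankings with $k\le d_2/4$, $\sup_{\Omega_\rho}\E\,\cE_{c\eta}\ge c\eta$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:lb}. By (a), the error in Theorem~\ref{thm:ub} is optimal up to $\Lambda^2$, even if a constant fraction of the entries may be trimmed. By (c), the trimmed fraction is optimal up to $\Lambda$ for any estimator whose error is much smaller than $\eta$. Equating the rates in (a) and (b) gives
\[
N\ \asymp\ d_1\cdot k\min\{k,1/\rho\}.
\]
This is the exchange rate between rankings and random comparisons. For $\rho\asymp1$ it is the factor $k$ of \cite{NOTX}.

\section{Learning Regular MNL Models in Polynomial Time}\label{sec:efficient}

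Write $\Theta^*=\alpha M$ with a known $\alpha\in[1,\infty]$, and put $\sigma=1/\alpha$. Users then rank by $M_{ij}+\sigma\xi$. When $\alpha=\infty$ they rank by $M_{ij}$ and break ties by $\xi$.

Fix a constant $\kappa\ge3$, on which the constants $c,C$ may now depend. Let $F$ be a known distribution function with mean zero, variance one, and a log-concave, $\kappa$-Lipschitz density $f$. Put $J=[F^{-1}(1/\kappa),F^{-1}(1-1/\kappa)]$. We call $M=r^{-1/2}UV^T$ \emph{$\zeta$-regular} if the rows $u_i,v_j\in\R^r$ of $U,V$ satisfy the following.
\begin{enumerate}
\item[(R1)] $|u_i|^2,|v_j|^2\le\kappa r$, and the eigenvalues of $U^TU/d_1$ and $V^TV/d_2$ lie in $[1/\kappa,\kappa]$.
\item[(R2)] The empirical distribution function of each row and each column of $M$ is uniformly within $\zeta$ of $F$.
\item[(R3)] $\sum_{j:M_{ij}\notin J}v_jv_j^T\preceq V^TV/16$ for each $i$, and $\sum_{i:M_{ij}\notin J}u_iu_i^T\preceq U^TU/16$ for each $j$.
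\end{enumerate}
Condition (R1) is incoherence with a bounded condition number. Condition (R2) fixes the scale of utility, which noiseless rankings cannot do. Condition (R3) says that no direction is carried by the extreme entries alone.

The basic example is the \emph{spherical model}, in which the $u_i$ and $v_j$ are independent and uniform on the sphere of radius $\sqrt r$. Utility is then a cosine similarity divided by a temperature.

\begin{lemma}\label{lem:sphere}
If $r\ge5$ and $\min\{d_1,d_2\}\ge Cr\Lambda$, then with high probability the spherical model is $\zeta$-regular with $\kappa=10^5$ and $\zeta=C\sqrt{\Lambda/\min\{d_1,d_2\}}$.
\end{lemma}

\subsection{Algorithm}

The position of an item in a list estimates its quantile with error $k^{-1/2}$, even without noise. This error comes from the random choice of the other items. If we sort the same list by a good current estimate, the resulting position has almost the same error, and we can compute that error exactly. The algorithm subtracts it. A better estimate then gives more precise observations, which give a better estimate.

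For independent Gumbel variables $\xi,\xi'$, define
\[
H(t)=\E F(t-\sigma\xi),\qquad G(t)=\E F\big(t+\sigma(\xi-\xi')\big).
\]
Let $T=\lceil2\log_2k\rceil$, and split each user's slots into $2T+3$ batches of size $b=\lfloor k/(2T+3)\rfloor$. Put $\delta_0=c_1r^{-5/2}$ and $q=c_2r^{-8}$, where $c_1$ and then $c_2$ are sufficiently small constants.

\bigskip\noindent{\bf Initialization.}
In each of the first three batches, let $t_s$ be the position of slot $s$ from the bottom, divided by $b$ and clipped to $[q,1-q]$. Writing $(i_s,j_s)$ for the user and item of slot $s$, form
\[
Y^{(a)}=\frac{d_2}{b}\sum_{s\text{ in batch }a}H^{-1}(t_s)\,e_{i_s}e_{j_s}^T,\qquad a=0,1,2.
\]
Let $Q$ be $d_1d_2$ times the pseudo-inverse of the best rank-$r$ approximation of $Y^{(0)}$, with entries clipped at $\pm\kappa^3r^{3/2}$. Set $Z=Y^{(1)}QY^{(2)}/(d_1d_2)$.

\bigskip\noindent{\bf Refinement.}
Repeat the following $T$ times. Each time use two fresh batches, called the \emph{targets} and the \emph{references}.
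\begin{enumerate}
\item For a target $s$ with user $i$ and item $j$, compute the corrected position
\begin{equation}\label{eq:cv}
y_s=\frac{\#\{j':Z_{ij'}<Z_{ij}\}}{d_2}+\frac1b\sum_{s'}
\Big(\ind(s\text{ is ranked above }s')-\ind(Z_{ij}>Z_{ij_{s'}})\Big),
\end{equation}
where $s'$ runs over the references of user $i$.
\item Let $W_{ij}=\ind({\rm dist}(Z_{ij},J)\le\delta_0)$. Put $R_s=(y_s-G(Z_{ij}))/G'(Z_{ij})$ if $W_{ij}=1$, and $R_s=0$ otherwise. Form $R=(d_2/b)\sum_sR_se_{i_s}e_{j_s}^T$.
\item Let $\hU,\hV$ hold the top $r$ singular vectors of $Z$, and let $\cT=\{A\hV^T+\hU B^T\}$ be the tangent space. Replace $Z$ by the matrix $Z^+\in\cT$ satisfying
\[
\langle W\circ Z^+,X\rangle=\langle W\circ Z+R,\,X\rangle\qquad\text{for all }X\in\cT.
\]
\end{enumerate}
The output $\hM$ is the last iterate. Each round needs one singular value decomposition, one linear system in at most $rd$ unknowns, and evaluations of known functions of one variable.

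\subsection{Performance Guarantee}

\begin{theorem}\label{thm:alg}
Let $M$ be $\zeta$-regular, and suppose $\Lambda^4\sqrt\eta+\zeta\le c\,r^{-12}$. For every $\alpha\in[1,\infty]$, with high probability,
\begin{equation}\label{eq:rate}
\|\hM-M\|_\infty\ \le\ C\Lambda^4\Big(\frac{\sqrt\eta}{\alpha}+\sqrt{\frac{\eta}{\alpha k}}+\frac\eta k\Big)+Cr\zeta .
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:alg}. The hypothesis does not involve $\alpha$. It does require a high power of $r$, which we have not optimized.

Consider the spherical model with $d_1=d_2$, fixed $r$ and $k\le d^{1/4}$. Up to logarithmic factors, the bound is
\[
\begin{array}{c|ccc}
 & 1\le\alpha\le k & k\le\alpha\le k^2 & \alpha\ge k^2\\ \hline
\|\hM-M\|_\infty & 1/(\alpha\sqrt k) & 1/(k\sqrt\alpha) & 1/k^2
\end{array}
\]
Thus $\alpha\hM$ estimates every entry of $\Theta^*$ to within about $k^{-1/2}$ for all $\alpha\le k$. The corresponding bound in \cite{NOTX} is exponential in $\alpha$.

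\begin{corollary}[{\bf No trimming for regular matrices}]
Under the hypotheses of Theorem~\ref{thm:alg}, suppose $\alpha<\infty$ and $r\zeta\le\eta/k$. With high probability,
\[
\cE_0(\alpha\hM,\Theta^*)\le C\Lambda^8\,\eta\,(1/\alpha+1/k).
\]
\end{corollary}

\begin{proof}
Let $\delta\ge\zeta$ be the right side of \eqref{eq:rate}. By \eqref{eq:h}, a pair with gap $x$ in $M$ contributes at most $\min\{1,\alpha^2\delta^2\}e^{-\alpha(|x|-2\delta)_+}$. By (R2) and the boundedness of $f$, its average is at most $C\min\{1,\alpha^2\delta^2\}(\delta+\sigma)\le C\min\{\delta,\alpha\delta^2\}$. Use $\alpha\delta^2$ when one of the first two terms of \eqref{eq:rate} dominates, and $\delta$ otherwise.
\end{proof}

Here $\rho\le C(1/\alpha+\zeta)$, so this is the rate of Theorem~\ref{thm:ub}.

\subsection{Lower Bound for the Spherical Model}

\begin{theorem}\label{thm:spherelb}
Under the hypotheses of Lemma~\ref{lem:sphere}, suppose $\eta\le1$. For every $\alpha\in[1,\infty]$, every estimator in the spherical model satisfies
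\[
\big(\E\|\hM-M\|^2\big)^{1/2}\ \ge\ c\Big(\frac{\sqrt\eta}{\alpha}+\sqrt{\frac{\eta}{\alpha k}}+\frac{\eta}{k\sqrt r}\Big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:spherelb}. All three regimes in \eqref{eq:rate} are therefore necessary, up to logarithmic factors and a factor $\sqrt r$ in the third.

\section{Conclusion}

The value of a ranking depends on how decisive the user is. It rises from $k$ comparisons to $k^2$ as the tie rate falls from one to $1/k$. For noisy users, one long list is worth about as much as several short lists of the same total length. For decisive users, the long list is worth much more. Two questions remain.

\bigskip\noindent{\bf Efficient estimation without regularity.}
Theorem~\ref{thm:alg} needs the distribution of the utilities, while Theorem~\ref{thm:ub} does not. We do not know whether the rate of Theorem~\ref{thm:ub} can be attained in polynomial time for every low-rank matrix.

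\bigskip\noindent{\bf Very short and very long lists.}
The algorithm needs $k$ to exceed a large power of $r$. For noiseless rankings in the square spherical model, the term $r\zeta$ stops its gain near $k=d^{1/4}$. Theorem~\ref{thm:ub} has neither restriction, and it would be useful to remove them.

\appendix

\section{Proof of the Upper Bound in Theorem~\ref{thm:ub}}\label{app:ub}

The affinity of two distributions $P,P'$ is $\sum\sqrt{PP'}$. For $\theta,\theta'\in\R^{d_2}$, define $B(\theta,\theta')$ so that $e^{-B}$ is the affinity of their $k$-wise ranking distributions, averaged over the items. Put $h_{jj'}=h(\theta_j-\theta_{j'},\theta'_j-\theta'_{j'})$. Below, $j,j'$ are independent uniform items, and the \emph{mass} of a set of items is its size divided by $d_2$.

We use three lemmas. The first shows that any likely matrix is close to one with small $B$.

\begin{lemma}\label{lem:mle}
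With high probability, for every $\hT$ of rank at most $r$ with $P_{\hT}\ge P_{\Theta^*}/e$, there is a matrix $\Theta^\circ$ such that $\sum_iB(\Theta^*_i,\Theta^\circ_i)\le Crd\Lambda$ and $h(\Theta^\circ_{ij}-\Theta^\circ_{ij'},\hT_{ij}-\hT_{ij'})\le2/k^2$ for all $i,j,j'$.
\end{lemma}

The second is the source of the factor $k^2$. It charges the pairwise errors to single items, up to a remainder that is $k$ times smaller.

\begin{lemma}\label{lem:cover}
There are numbers $y_j\ge0$ such that
\[
2\,\E y_j+k\,\E(h_{jj'}-y_j-y_{j'})_+\ \le\ v:=\frac{576\,(B(\theta,\theta')+1)}{k}.
\]
\end{lemma}

The third shows that, once the heavily charged items are removed, each remaining charge is used by few pairs.

\begin{lemma}\label{lem:trim}
If $\theta$ has tie rate at most $\rho$, there is a set $S$ of mass at most $Cv$ with $\E[h_{jj'}\ind(j,j'\notin S)]\le Cv(\rho+1/k)\log k$.
\end{lemma}

Apply Lemma~\ref{lem:trim} to each pair of rows $(\Theta^*_i,\Theta^\circ_i)$. By Lemma~\ref{lem:mle}, the average of $v$ over users is at most $C\eta\Lambda$. This proves the claimed bound for $\Theta^\circ$. The triangle inequality for $\sqrt h$ transfers it to $\hT$, at the cost of a factor two and an additive $4/k^2\le4\eta/k$. \qed

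\subsection{Proof of Lemma~\ref{lem:mle}}

Let $L=\lceil10n\Lambda\rceil$. Divide the matrices of rank at most $r$ into cells according to the signs of
\[
\Theta_{ij}-\Theta_{ij'}-a/n,\qquad a\in\mathbb Z,\ |a|\le nL.
\]
These are quadratic polynomials in the $rd$ entries of a factorization. A family of $m\ge p$ quadratics in $p$ variables has at most $(Cm/p)^p$ sign patterns, zeros included \cite{Warren,PR}. Hence there are at most $e^{Crd\Lambda}$ cells. Fix a representative of each.

For two matrices in one cell, corresponding gaps are within $1/n$ of each other, or both exceed $L$, or both are below $-L$. By \eqref{eq:h}, their distance $h$ is at most $n^{-2}+e^{-L}\le2/k^2$.

There are at most $e^{n\Lambda}$ possible outcomes of the rankings. So $P_{\Theta^*}>e^{1-L}$ except with probability $e^{1-9n\Lambda}$. On this event, any $\hT$ as in the lemma has $P_{\hT}>e^{-L}$.

The likelihood is a product of $n$ choice probabilities of the form $1/\sum_{j'}e^{\Theta_{ij'}-\Theta_{ij}}$, where each sum has at most $k$ terms and is at least one. For $\hT$, no exponent in these sums exceeds $L$. Passing to the representative $\Theta^\circ$ of its cell therefore multiplies each sum by at most $e^{1/n}+ke^{-L}\le e^{2/n}$. It follows that $P_{\Theta^\circ}\ge e^{-3}P_{\Theta^*}$.

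For a fixed representative, independence of the users gives
\[
\E\sqrt{P_{\Theta^\circ}/P_{\Theta^*}}=\exp\Big(-\sum_iB(\Theta^*_i,\Theta^\circ_i)\Big).
\]
Markov's inequality and a union bound over the cells finish the proof. \qed

\subsection{Proof of Lemma~\ref{lem:cover}}

Let $j_1,\dots,j_k$ be the items in the list. Give the pair of slots $\{a,a'\}$ the weight $h_{j_aj_{a'}}\in[0,1]$, and let $X$ be the maximum weight of a matching. The orders of disjoint pairs are independent under both models, and affinity can only increase when information is discarded. So, given the items, the affinity of the rankings is at most the product of $1-h$ over the matching. Hence $e^{-B}\le\E e^{-X}$.

Let $X_a$ be the maximum weight when slot $a$ is deleted. Then $X-X_a$ is nonnegative and at most the weight of the edge covering $a$ in an optimal matching. Thus $0\le X-X_a\le1$ and $\sum_a(X-X_a)\le2X$. For any function of independent variables with these two properties, \cite{MR} gives
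\[
\Prb(X\le\E X-t)\le\exp\Big(-\frac{t^2}{2(2\E X+t/3)}\Big).
\]
Taking $t=\E X/2$ yields $\E e^{-X}\le2e^{-\E X/18}$, so
\begin{equation}\label{eq:match}
\E X\le18(B+1).
\end{equation}

Now consider the linear program
\[
{\rm OPT}=\max\Big\{\E[x_{jj'}h_{jj'}]:\ x\text{ symmetric},\ \ 0\le x_{jj'}\le k,\ \ \E_{j'}x_{jj'}\le1\ \text{for all }j\Big\}.
\]
Take an optimal $x$. Given the items, mark each pair of slots independently with probability $x_{j_aj_{a'}}/(4k)$. Conditionally on $j_a,j_{a'}$ and on this pair being marked, the expected number of other marked pairs touching it is at most $2k/(4k)=1/2$. The isolated marked pairs form a matching, so
\[
\E X\ \ge\ \binom k2\frac{\rm OPT}{8k}\ \ge\ \frac{k\,{\rm OPT}}{32}.
\]
With \eqref{eq:match}, this gives ${\rm OPT}\le v$.

Finally, attach the multiplier $2y_j/d_2$ to the last constraint. The Lagrangian is $2\E y_j+\E[x_{jj'}(h_{jj'}-y_j-y_{j'})]$. Maximizing over $0\le x\le k$ and using strong duality,
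\[
{\rm OPT}=\min_{y\ge0}\big\{2\E y_j+k\,\E(h_{jj'}-y_j-y_{j'})_+\big\}. \qed
\]

\subsection{Proof of Lemma~\ref{lem:trim}}

Take $y$ from Lemma~\ref{lem:cover}, and put $e_{jj'}=(h_{jj'}-y_j-y_{j'})_+$ and $\lambda=0.01$. Let
\[
S=\{j:\ y_j>\lambda/4\ \text{ or }\ \E_{j'}e_{jj'}>1/k\}.
\]
By Markov's inequality, $S$ has mass at most $(2/\lambda+1)v$. From now on all items lie outside $S$.

If $h_{jj'}\ge\lambda$, then $e_{jj'}\ge h_{jj'}/2$. So for each $j$, the items $j'$ with $h_{jj'}\ge\lambda$ have mass at most $2/(\lambda k)$. By \eqref{eq:h}, $h_{jj'}\ge\lambda$ whenever $|\theta'_j-\theta'_{j'}|\le1$ and $|\theta_j-\theta_{j'}|\ge2$. Hence the items whose $\theta'$-values lie in any unit interval have mass at most $4\rho+2/(\lambda k)$.

Call a pair \emph{close} if its gap is at most $2\log k$ in absolute value under $\theta$ or under $\theta'$. The close partners of any item have mass at most $C(\rho+1/k)\log k$. We distinguish three cases.
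\begin{itemize}
\item For close pairs, use $h_{jj'}\le e_{jj'}+y_j+y_{j'}$. They contribute at most $v/k+Cv(\rho+1/k)\log k$.
\item Other pairs that $\theta$ and $\theta'$ order differently have $h_{jj'}\ge\lambda$. They contribute at most $2\E e_{jj'}\le2v/k$.
\item The remaining pairs have $h_{jj'}\le k^{-2}\le v/k$ by \eqref{eq:h}. \qed
\end{itemize}

\section{Proof of the Lower Bound in Theorem~\ref{thm:lb}}\label{app:lb}

All three parts use one family of matrices, with a cluster mass $p\in[2/d_2,1]$, a block size $g$ and an offset $\delta$.

\bigskip\noindent{\bf Construction.}
Form as many clusters as possible, each with $\ell=\lfloor pd_2/2\rfloor$ \emph{test} items and $\ell$ \emph{fixed} items. Make each leftover item a cluster by itself. There are at least $d_2/4$ test items.

If $d_2\ge d_1$, choose $r-1$ disjoint groups of $g$ users, and let a block be a group times one test item. If $d_1>d_2$, choose $r-1$ disjoint groups of $g$ test items, and let a block be one user times a group. In either case the number of blocks is of order $rd$. Each block receives $kg/d_2$ slots in expectation, and the blocks cover a fraction $\mu\asymp\eta\,kg/d_2$ of the entries. For the largest possible $g$, we have $\mu\asymp1$ and $kg/d_2\asymp1/\eta$.

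Give each block an independent uniform sign. Let $s_{ij}$ be the sign of the block containing $(i,j)$, or zero if there is none. We use two versions:
\[
\begin{array}{lll}
\text{tied:}&\Theta^*_{ij}=\Gamma\,{\rm cluster}(j)+\delta s_{ij},&\delta\le1/2,\\
\text{spread:}&\Theta^*_{ij}=\Gamma\,{\rm cluster}(j)+2j+\delta s_{ij},&\delta=10d_2.
\end{array}
\]
Both have rank at most $r$. We take $\Gamma$ so large that items in different clusters are never misordered in the data, except with probability $0.01$. The tie rates are at most $p$ and $1/d_2$, respectively.

\bigskip\noindent{\bf Reduction to testing.}
Given $\hT$, guess $s_{ij}=+1$ if $\hT_{ij}$ exceeds more than half of user $i$'s estimates for the fixed items in the cluster of $j$. Otherwise guess $-1$. A wrong guess produces at least $\ell/2$ pairs with $h\ge c\min\{\delta^2,1\}$.

At least $\ell/4$ of these pairs survive trimming, unless $(i,j)$ is trimmed or more than $\ell/4$ of those fixed items are. Trimming a fraction $\varepsilon$ of the entries spoils at most $5\varepsilon d_1d_2$ guesses in this way.

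Suppose that flipping the sign of any one block changes the law of the data by at most $1/2$ in total variation. Then each guess is wrong with probability at least $1/4$, so
\begin{equation}\label{eq:assouad}
\E\,\cE_{\mu/40}\ \ge\ c\,p\,\mu\min\{\delta^2,1\}.
\end{equation}

\bigskip\noindent{\bf Part (a).}
Take $g$ as large as possible. Call a slot \emph{active} if another slot of the same user lies in its cluster. Unless clusters are misordered, the rankings are determined by the items and the perceived utilities of the active slots. A block has at most $C\min\{1,kp\}/\eta$ active slots in expectation. Let $c_0$ be a small constant.

If $\rho<c_0\eta/k$, use the spread version with $p=c_0\eta/k$. A given block has no active slot with probability at least $3/4$. So \eqref{eq:assouad} applies and gives $c\eta/k$.

Otherwise use the tied version with $p=\rho$ and $\delta^2=c'\eta/\min\{1,k\rho\}$, for a small $c'\le c_0/4$. Shifting a Gumbel variable by $2\delta$ costs at most $C\delta^2$ in Kullback--Leibler divergence. A flip therefore changes the law of the items and active utilities by divergence at most $Cc'$. Pinsker's inequality and \eqref{eq:assouad} give $c\eta\max\{\rho,1/k\}$.

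\bigskip\noindent{\bf Part (b).}
With the same $g$, a block takes part in at most $CNp/(rd)$ comparisons within a cluster, in expectation. If $\rho<c_0rd/N$, use the spread version with $p=c_0rd/N$. Otherwise use the tied version with $p=\rho$ and $\delta^2=c'rd/(N\rho)$. The argument of part (a) gives $c\,rd/N$ in both cases.

\bigskip\noindent{\bf Part (c).}
Use the spread version with $p=1$ and $g=\lfloor d_2/(4k)\rfloor$. This $g$ is feasible because $\eta\le1$. A given block receives no slot with probability at least $3/4$. Since $\mu\asymp\eta$, the claim follows from \eqref{eq:assouad}. \qed

\section{Proof of the Guarantee for the Algorithm in Theorem~\ref{thm:alg}}\label{app:alg}

We use two standard facts about a log-concave law with distribution function $\Phi$ and variance in $[1,3]$. Its density is bounded by a universal constant, and it is at least $c\min\{\Phi,1-\Phi\}$ \cite{Bobkov}. They apply to $F$, and to $H$ because convolution preserves log-concavity.

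In particular $f\ge c$ on $J$, and by the Lipschitz condition also on a neighborhood of $J$ of constant width. Since $\sigma\le1$, it follows that $G'\ge c$ within distance $\delta_0$ of $J$. Also $|G''|\le\kappa$ almost everywhere.

Put $n_b=bd_1$. Since $k\ge1/\eta$, the hypothesis of the theorem gives $b\ge ck/\Lambda$ and
\[
\gamma:=rd\Lambda/n_b\le C\Lambda^2\eta\le1.
\]
Each of the next two lemmas holds with probability at least $1-e^{-6\Lambda}$.

\begin{lemma}\label{lem:init}
The initial matrix satisfies $\|Z-M\|_\infty\le\delta_0$.
\end{lemma}

\begin{lemma}\label{lem:step}
Fix $Z$ with $\|Z-M\|_\infty\le\delta\le\delta_0$, and put $w=\delta+\sigma\Lambda+\zeta$. One refinement step gives
\[
\|Z^+-M\|_\infty\le C\Big(r^{5/2}\delta^2+r\zeta+\Lambda\sqrt\eta\,w+\Lambda^2\sqrt{\eta w/k}+\Lambda^4\eta/k\Big).
\]
\end{lemma}

Let $\delta_*$ be the right side of \eqref{eq:rate}, with a large constant. The hypothesis ensures $\delta_*\le\delta_0$. In Lemma~\ref{lem:step} we have $Cr^{5/2}\delta\le1/8$ and $C\Lambda\sqrt\eta\le1/8$, and also
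\[
C\Lambda^2\sqrt{\eta(\delta+\zeta)/k}\le(\delta+\zeta)/4+C^2\Lambda^4\eta/k.
\]
So each step replaces the bound $\delta$ by $(\delta+\delta_*)/2$. The batches are independent, so the lemma applies conditionally in every round. After $T$ rounds the error is at most $\delta_*+k^{-2}\le2\delta_*$. \qed

\subsection{Proof of Lemma~\ref{lem:step}}

For a matrix $A$, let $\Pi(A)\in\cT$ solve $\langle W\circ\Pi(A),X\rangle=\langle A,X\rangle$ for all $X\in\cT$. The following lemma is deterministic. Part (i) shows that $\Pi$ is well defined.

\begin{lemma}\label{lem:geom}
Under the hypotheses of Lemma~\ref{lem:step}:
\begin{enumerate}
\item[(i)] Every $X\in\cT$ satisfies $\|W\circ X\|^2\ge\|X\|^2/2$ and $\|X\|_\infty\le C\sqrt{rd}\,\|X\|$.
\item[(ii)] $M=M_\cT+M_\perp$ with $M_\cT\in\cT$ and $\|M_\perp\|_\infty\le Cr^{3/2}\delta^2$.
\item[(iii)] $\|\Pi(W\circ A)\|_\infty\le Cr\|A\|_\infty$ for every $A$.
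\end{enumerate}
\end{lemma}

Condition every Gumbel variable on $|\xi|\le20\Lambda$. This preserves independence and excludes an event of probability at most $2ne^{-20\Lambda}$. It changes each comparison probability by at most $4e^{-20\Lambda}$. This is less than $\zeta$, because (R2) forces $\zeta\ge1/(2d_2)$.

\bigskip\noindent{\bf Bias.}
Averaged over the references, the two terms of \eqref{eq:cv} that involve $Z$ cancel exactly. So by (R2), the mean of $y_s$ given its item $j$ is within $2\zeta$ of $G(M_{ij})$. Taylor's theorem gives
\[
\E R=W\circ(M-Z+\beta),\qquad \|\beta\|_\infty\le C(\delta^2+\zeta).
\]
Since $Z^+=\Pi(W\circ Z+R)$ and $\Pi(W\circ M_\cT)=M_\cT$,
\[
Z^+-M=-M_\perp+\Pi\big(W\circ(M_\perp+\beta)\big)+\Pi(R-\E R).
\]
By Lemma~\ref{lem:geom}, the first two terms have entries at most $C(r^{5/2}\delta^2+r\zeta)$.

\bigskip\noindent{\bf Fluctuation.}
Fix an entry $(i_0,j_0)$. Let $K\in\cT$ satisfy $\langle W\circ K,X\rangle=X_{i_0j_0}$ for all $X\in\cT$. Taking $X=K$ and using (i) gives $\|K\|^2\le Crd$ and $\|K\|_\infty\le Crd$. With $K_s=K_{i_sj_s}$,
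\[
\Pi(R)_{i_0j_0}=\langle K,R\rangle=\frac1{n_b}\sum_{\text{targets }s}K_sR_s.
\]
Let $\cF$ be generated by the items and noises of the targets. We bound the fluctuation due to $\cF$ first, and then the fluctuation due to the references.

The variable $\E[y_s\mid\cF]$ is the probability that a fresh reference is ranked below $s$. Both it and $G(Z_{ij})$ are within $Cw$ of $F(M_{ij})$. Hence the variables $\E[R_s\mid\cF]$ are bounded by $Cw$, and each depends only on its own slot. Since $\sum_s\E K_s^2=n_b\|K\|^2$, Bernstein's inequality gives
\begin{equation}\label{eq:part1}
|\langle K,\E[R\mid\cF]-\E R\rangle|\le Cw(\sqrt\gamma+\gamma).
\end{equation}
Here and below each bound fails with probability at most $e^{-10\Lambda}$.

Let $I_{ss'}\in\{0,\pm1\}$ be the summand in \eqref{eq:cv}. It vanishes unless the $M$-values of the two slots differ by at most $40w$, since otherwise both orders agree with that of $M$. By (R2), a reference lies this close to a given target with probability at most $Cw$.

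Bernstein's inequality also shows that the targets have two properties. First, for every $(i,j')$, at most $m=C(bw+\Lambda)$ targets of user $i$ lie within $40w$ of $M_{ij'}$. Second, $\sum_sK_s^2\le Cn_brd$.

Given $\cF$, the quantity $n_b\langle K,R-\E[R\mid\cF]\rangle$ is the centered sum of the independent variables
\[
D_{s'}=\frac1b\sum_s\frac{K_sI_{ss'}}{G'(Z_{i_sj_s})},
\]
where $s$ runs over the targets of the same user that have $W_{i_sj_s}=1$. At most $m$ terms are nonzero. Therefore $|D_{s'}|\le Crd\,m/b$, and by the Cauchy--Schwarz inequality,
\[
\sum_{s'}\E[D_{s'}^2\mid\cF]\le\frac{Cmw}{b}\sum_sK_s^2\le\frac{Cmw}{b}\,n_brd.
\]
Bernstein's inequality now gives
\begin{equation}\label{eq:part2}
|\langle K,R-\E[R\mid\cF]\rangle|\le C\Big(\sqrt{\gamma wm/b}+\gamma m/b\Big).
\end{equation}
Substitute $m/b\le C(w+\Lambda^2/k)$ and $\gamma\le C\Lambda^2\eta$ into \eqref{eq:part1} and \eqref{eq:part2}, and take a union bound over the entries. \qed

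\subsection{Proof of Lemma~\ref{lem:geom}}

Normalize so that $\hU^T\hU=d_1I$ and $\hV^T\hV=d_2I$. Then $Z\hV/d_2=\hU\Sigma$ for a diagonal $\Sigma$. By (R1) and Weyl's inequality, its entries are of order $r^{-1/2}$. Hence
\[
\hU=UO+E,\qquad O=r^{-1/2}\,\frac{V^T\hV}{d_2}\,\Sigma^{-1},\qquad E=\frac{(Z-M)\hV}{d_2}\,\Sigma^{-1}.
\]
Here $|O|\le C$. By Bessel's inequality, every row of $E$ has norm at most $C\delta\sqrt r\le0.1$. For a unit vector $x$ we therefore have $\|UOx\|\in[0.9,1.1]$, so $|O^{-1}|\le C$. Also $|\hat u_i|\le C\sqrt r$.

If $W_{ij}=0$ then $M_{ij}\notin J$. So by (R3), for each $j$ the vector $\hU x$ with the coordinates $\{i:W_{ij}=1\}$ set to zero has norm at most $1.1/4+0.1\le1/2$. The same arguments apply to $\hV$. Thus, for all $j$ and all $i$ respectively,
\begin{equation}\label{eq:gram}
\frac1{d_1}\sum_i(1-W_{ij})\hat u_i\hat u_i^T\preceq\frac I4,\qquad
\frac1{d_2}\sum_j(1-W_{ij})\hat v_j\hat v_j^T\preceq\frac I4.
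\end{equation}

\medskip\noindent(i) Any $X\in\cT$ can be written as $X_{ij}=a_i^T\hat v_j+\hat u_i^Tb_j$ with $\sum_jb_j\hat v_j^T=0$. Then $\|X\|^2=\bar a^2+\bar b^2$, where $\bar a^2$ and $\bar b^2$ are the averages of $|a_i|^2$ and $|b_j|^2$. By \eqref{eq:gram},
\[
\|(1-W)\circ X\|\le(\bar a+\bar b)/2\le\|X\|/\sqrt2.
\]
Also $|X_{ij}|\le C\sqrt r(|a_i|+|b_j|)\le C\sqrt{rd}\,\|X\|$.

\medskip\noindent(ii) Let $P$ and $P'$ project onto the orthogonal complements of $\hU$ and $\hV$, and put $M_\perp=PMP'$. Then $M-M_\perp\in\cT$. The $i$th row of $PU=-PEO^{-1}$ has norm at most
\[
C\big(|E_i|+|\hat u_i|\,|\hU^TE/d_1|\big)\le Cr\delta.
\]
The rows of $P'V$ obey the same bound, so $\|M_\perp\|_\infty\le Cr^{3/2}\delta^2$.

\medskip\noindent(iii) Let $\|A\|_\infty\le1$ and $X=\Pi(W\circ A)$. Then $\|W\circ X\|\le1$, so $\bar a,\bar b\le\sqrt2$. Testing against the matrices in $\cT$ supported on row $i$ gives
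\[
\frac1{d_2}\sum_jW_{ij}\hat v_j\big(\hat v_j^Ta_i+\hat u_i^Tb_j-A_{ij}\big)=0.
\]
By \eqref{eq:gram} and Bessel's inequality, $|a_i|\le\frac43(|\hat u_i|\bar b+1)\le C\sqrt r$. In the same way $|b_j|\le C\sqrt r$. Hence $\|X\|_\infty\le Cr$. \qed

\subsection{Proof of Lemma~\ref{lem:init}}

Put $\epsilon=(\Lambda\sqrt\eta+\zeta)/q+\sqrt{q+\zeta}$. Let $\omega_s=M_{i_sj_s}+\sigma\xi_s$, and let $\bar\omega_s$ be $\omega_s$ clipped to $[H^{-1}(q),H^{-1}(1-q)]$. By Chebyshev's inequality, $|\bar\omega_s|\le C/q$. We first collect three estimates.
\begin{enumerate}
\item The function $H^{-1}$ is $(C/q)$-Lipschitz on $[q,1-q]$. By (R2) and the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality, $|H^{-1}(t_s)-\bar\omega_s|\le C(\sqrt{\Lambda/b}+\zeta)/q\le C\epsilon$ for every slot.
\item Let $\bar M_{ij}$ be the mean of $\bar\omega_s$ given $(i_s,j_s)=(i,j)$. Averaged over any row or column, the probability of clipping is at most $2q+2\zeta$ by (R2), and $\E\omega_s^2\le C$ by (R1). So every row and column average of $|\bar M_{ij}-M_{ij}|$ is at most $C\epsilon$, by the Cauchy--Schwarz inequality.
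\item By a Chernoff bound, every item occupies at most $2n_b/d_2$ slots in each batch.
\end{enumerate}

The slots are independent. Apply the matrix Bernstein inequality \cite{Tropp} to the sum built from the $\bar\omega_s$. Bound the two remaining errors by the fact that $\|X\|_{\rm op}$ is at most the largest row or column average of $|X_{ij}|$. This gives $\|Y^{(0)}-M\|_{\rm op}\le C\epsilon$.

In the same way, the scalar Bernstein inequality shows that for fixed matrices $A,A'$ with entries bounded by one and dimensions at most $d$,
\begin{equation}\label{eq:prod}
\|(Y^{(1)}-M)A/d_2\|_\infty\le C\epsilon,\qquad \|A'(Y^{(2)}-M)/d_1\|_\infty\le C\epsilon.
\end{equation}

Let $Q^*=d_1d_2M^\dagger=\sqrt r\,V(V^TV/d_2)^{-1}(U^TU/d_1)^{-1}U^T$. Then $M=MQ^*M/(d_1d_2)$ and $\|Q^*\|_\infty\le\kappa^3r^{3/2}$. For matrices of equal rank, $|X^\dagger-X'^\dagger|\le2|X^\dagger|\,|X'^\dagger|\,|X-X'|$ \cite{Wedin}. So before clipping, $Q-Q^*$ has rank at most $2r$ and $\|Q-Q^*\|_{\rm op}\le Cr\epsilon$. Clipping cannot increase any entry of the error, so $\|Q-Q^*\|\le Cr^{3/2}\epsilon$.

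Every row and column of $M$ has root mean square at most $\kappa$. Apply \eqref{eq:prod} first to $Q$ and then to $Y^{(1)}Q/d_2$, both of which have entries at most $Cr^{3/2}$. This shows that $Z$ is entrywise within $Cr^{3/2}\epsilon$ of $MQM/(d_1d_2)$. By the Cauchy--Schwarz inequality, the latter is entrywise within $\kappa^2\|Q-Q^*\|$ of $M$. Finally, $Cr^{3/2}\epsilon\le\delta_0$ by the choice of $q$ and the hypothesis of the theorem. \qed

\subsection{Proof of Lemma~\ref{lem:sphere}}

Given $u_i$, the entries of row $i$ are independent with density $f(t)\propto(1-t^2/r)_+^{(r-3)/2}$, and likewise for columns. This density is log-concave with mean zero and variance one. For $r\ge5$,
\[
|f'(t)|\le|t|(1-t^2/r)^{(r-5)/2}\le3\qquad(|t|<\sqrt r).
\]
The DKW inequality gives (R2).

For a unit vector $x$ we have $\E(x^Tv_j)^4\le3$. By the Cauchy--Schwarz inequality,
\[
\E\big[v_jv_j^T\,\ind(M_{ij}\notin J)\mid u_i\big]\preceq\sqrt{6/\kappa}\;I\preceq0.01\,I.
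\]
Since $|v_j|^2=r$, the matrix Bernstein inequality puts the empirical version of this matrix, and also $V^TV/d_2$, within $0.01$ of its mean. The same holds for $U$. This gives (R1) and (R3). \qed

\section{Proof of the Lower Bound in Theorem~\ref{thm:spherelb}}\label{app:spherelb}

We treat finite $\alpha$. The total variation bound below is uniform in $\alpha$ and passes to the limit $\alpha=\infty$.

\bigskip\noindent{\bf Information in one ranking.}
Let the slots have utilities $\theta_a$. The Fisher information of the ranking in a direction $z\in\R^k$ is at most
\begin{equation}\label{eq:fisher}
\min\Big\{\sum_az_a^2,\ \ \sum_{a<a'}\psi'(\theta_a-\theta_{a'})(z_a-z_{a'})^2\Big\}.
\end{equation}
The first expression is the information in the perceived utilities themselves. For the second, let $p_t$ be the choice distribution at step $t$. The information equals
\[
\E\sum_t\sum_{a<a'}p_t(a)p_t(a')(z_a-z_{a'})^2.
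\]
While both slots remain, $p_t(a)p_t(a')\le(p_t(a)+p_t(a'))\,\psi'(\theta_a-\theta_{a'})$. The sum of $p_t(a)+p_t(a')$ over those steps has mean one, because exactly one of them removes $a$ or $a'$. This proves \eqref{eq:fisher}.

\bigskip\noindent{\bf Rotating one factor.}
Let $w$ be the factor of one user if $d_1\ge d_2$, and of one item otherwise. Reveal all the other factors. In expectation, $\nu=n/\max\{d_1,d_2\}\asymp r/\eta$ slots and at most $\nu k$ pairs of slots depend on $w$.

Fix a coordinate plane, and let $w_t$ be $w$ rotated by the angle $t$ in that plane. It has the same law as $w$. The squared length of the projection of $w$ onto the plane has mean $2$ and second moment at most $8$. So it lies in $[1/4,100]$ with probability at least $c$. Fix such a $w$.

Let $x_t$ be the gap in $M$ for a pair of distinct items that depends on $w$. Then $\E\dot x_t^2\le C/r$, and
\begin{equation}\label{eq:gap}
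\E\big[\alpha\psi'(\alpha x_t)\,\dot x_t^2\big]\le C/r,\qquad
\E\big[\alpha\psi'(\alpha x_t)\,|\dot x_t|\big]\le C/\sqrt r.
\end{equation}
For a user, $x_t$ has a bounded density, and $\dot w_t\perp w_t$ gives $\E[\dot x_t^2\mid x_t]\le C/r$. For an item, $\dot x_t$ depends only on the user's factor, and given that factor $x_t$ has a bounded density. In both cases \eqref{eq:gap} follows from $\int\psi'=1$. The derivative of a single entry of $M$ also has second moment at most $C/r$.

By \eqref{eq:fisher} and \eqref{eq:gap}, the Fisher information about $t$ is at most $C(\nu/r)\min\{\alpha^2,\alpha k\}$. Next, couple the data at angles $0$ and $\phi$ by using the same Gumbel variables. A pair changes order with probability $|\psi(\alpha x_0)-\psi(\alpha x_\phi)|$, whose mean is at most $C\phi/\sqrt r$ by \eqref{eq:gap}. So the total variation distance between the two laws of the observations is at most
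\[
C\phi\min\Big\{\alpha\sqrt{\nu/r},\ \sqrt{\alpha k\nu/r},\ \nu k/\sqrt r\Big\}.
\]
This is at most $1/4$ for
\[
\phi=c\max\Big\{\frac{\sqrt\eta}{\alpha},\ \sqrt{\frac\eta{\alpha k}},\ \frac\eta{k\sqrt r}\Big\}\le1.
\]

\bigskip\noindent{\bf From the factor to the matrix.}
Let $\mathcal A$ be the event that the empirical second moment matrix of the factors on the opposite side is at least $I/2$. It is independent of $w$ and has probability at least $1/2$. On $\mathcal A$, least squares turns the corresponding row or column of $\hM$ into an estimate $\hat w$. The mean squared error of that row or column is at least $|\hat w-w|^2/(2r)$.

Le Cam's two-point argument for $w_0$ and $w_\phi$ shows that each coordinate plane contributes at least $c\phi^2$ to $\E[|\hat w-w|^2\ind(\mathcal A)]$. There are $\lfloor r/2\rfloor$ disjoint planes, so the row or column has expected squared error at least $c\phi^2$. Averaging over rows or columns finishes the proof. \qed

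\end{document}
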